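# LIMIT DISTRIBUTIONS OF TWO NEAREST NEIGHBOR ESTIMATES OF A MODE

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Let $X_1,\dots,X_n$ be a sample from a density $f$ on $\mathbb R^d$ with mode $\theta$, and let $r_k(x)$ be the distance from $x$ to the $k$th closest observation. The density estimate of Loftsgaarden and Quesenberry [9] is a decreasing function of $r_k$, with $k=k(n)$ chosen so that

$$k\to\infty,\qquad k/n\to0. \tag{1.1}$$

Moore and Henrichon [10] proved its uniform consistency on the line under the further condition $k/\log n\to\infty$. They obtained in this way two consistent estimates of $\theta$: the *point* $\hat\theta_n$ and the *observation* $\theta_n^*$ at which $r_k$ is least.

We find the limit distributions of both estimates, in every dimension and over the whole range (1.1). We assume that $f$ stays below its maximum away from $\theta$, in the sense of (2.1), and that it has two continuous derivatives and a nonsingular Hessian near $\theta$. Every sequence satisfying (1.1) has a subsequence in one of five regimes.

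| Range of $k$ | Scale | Limit for $\theta_n^*$ |
|---|---|---|
| $k\ll n^{4/(d+4)}$ | $\beta_n^{-1/2}$ | Normal |
| $k\asymp n^{4/(d+4)}$ | $n^{-1/(d+4)}$ | Maximizer of a stationary Gaussian field minus a quadratic |
| $n^{4/(d+4)}\ll k\ll n^{4/(d+1)}$ | $(n/k^{d+1})^{1/(3d)}$ | Maximizer of Lévy's Brownian motion minus a quadratic |
| $k\asymp n^{4/(d+1)}$ | $n^{-1/d}$ | The preceding maximizer, taken over a Poisson process |
| $k\gg n^{4/(d+1)}$ | $n^{-1/d}$ | The Poisson point nearest the origin in the Hessian metric |

The number $\beta_n$ is explicit and depends only on $n,k,d$. In the last three rows the estimate is centered at the center of the smallest ball of probability $k/n$. The last two rows occur only for $d\ge4$. For $\hat\theta_n$ the first two rows are unchanged, and the third extends up to $k=o(n)$.

The first regime is the main result. It includes values of $k$ too small for uniform consistency, and its normal limit does not come from a central limit theorem. The estimate behaves like one draw from the density proportional to $f^{\beta_n}$, and the next best, suitably separated, local minima of $r_k$ behave like further independent draws. These spurious modes therefore give asymptotically exact confidence regions for $\theta$, with no estimation of $f$ or its derivatives. A corresponding result holds at any peak that is homogeneous to leading order, smooth or not.

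The other regimes determine the cost of searching only among the observations. Suppose $f$ has three continuous derivatives near $\theta$ and $\nabla\Delta f(\theta)\ne0$. Then the best rate of $\hat\theta_n$ under (1.1) is $n^{-2/(d+7)}$, and $\theta_n^*$ attains it exactly when $d\le7$. When $d\ge8$, and only then, $k$ can be chosen so that $\theta_n^*$ is, with probability tending to one, the observation of highest *true* density.

On the line, $\hat\theta_n$ is the estimate of Venter [14]. He found its limit laws for a range of powers of $n$ beginning at $k\asymp n^{4/5}$, following the work of Chernoff [5] on a fixed-width analogue. Our treatment of large $k$ extends these results by the method of Kim and Pollard [7]. Abraham, Biau and Cadre [1] studied the effect of maximizing a smooth kernel estimate over the sample alone. For $\theta_n^*$ in $\mathbb R^d$, Dasgupta and Kpotufe [6] proved an upper bound of order $\{(\log n)/k\}^{1/4}$ when $k$ lies roughly between $\log n$ and $n^{4/(d+4)}$. We find that for $\log n\ll k\ll n^{4/(d+4)}$ the exact order is $\{k\log(n/k^{1+d/4})\}^{-1/4}$.

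The closest work on small $k$ is that of Otsuka [11]. For $d\ge2$ and $k$ between the orders $\log n$ and $(\log n)^d$, he obtains a Gumbel limit for $r_k(\theta_n^*)$ and Poisson limits for the positions of the observations having the most neighbors. He also reviews results for smaller $k$. For $\theta_n^*$ at a smooth peak with $d\ge2$ and $k=o((\log n)^d)$, our Theorem 1 should be regarded as a variant of that work. To go further one must allow such observations to occur in clumps, in the sense of Aldous [2]. We never calculate the probability of a clump. Only its logarithmic derivative with respect to the density matters, and we obtain this from crude bounds by the familiar device of differentiating an asymptotic relation between convex functions.

Bounded $k$, and $k$ chosen from the data, are not treated.

**2. The result for small $k$.** Write $B(x,r)$ for the closed Euclidean ball and $\omega=\omega_d$ for the volume of the unit ball. Let $F$ be the distribution of $X_1$, let $N(S)$ be the number of observations in $S$, and put $\nu=N-nF$. An observation counts as the closest to itself, and ties are broken by any measurable rule. We assume throughout that $f_0=f(\theta)>0$ and that

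$$\sup_{|x-\theta|\ge\epsilon}f(x)<f_0\qquad\text{for every }\epsilon>0. \tag{2.1}$$

In proofs we take $\theta=0$. The letters $c,C$ denote positive constants which may change from line to line.

To treat both estimates together, call a point *eligible* if the estimate is allowed to take it. Thus all points are eligible for $\hat\theta_n$, and only observations for $\theta_n^*$. Let $\theta_{n1}$ be the estimate in question, and put $R=r_k(\theta_{n1})$. For $j\ge2$, let $\theta_{nj}$ minimize $r_k$ among the eligible points at distance at least $3R$ from each of $\theta_{n1},\dots,\theta_{n,j-1}$. It is arbitrary if there are none. Finally put

$$I(\lambda)=k\log(k/\lambda)-k+\lambda,\qquad 0<\lambda\le k.$$

THEOREM 1. *Suppose that for some $\alpha>0$*

$$f(\theta+x)=f_0\{1-q(x)+o(|x|^\alpha)\}\qquad(x\to0), \tag{2.2}$$

*where $q$ is continuous, positive off the origin, and satisfies $q(ux)=u^\alpha q(x)$ for $u>0$. Suppose that $k\to\infty$ and*

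$$\Lambda_n=\log\bigl(n/k^{1+d/(2\alpha)}\bigr)\to\infty,$$

*and define $\beta_n\in(0,k)$ by $I(k-\beta_n)=\Lambda_n$. Then for either estimate and every fixed $m$, the vectors*

$$\beta_n^{1/\alpha}(\theta_{nj}-\theta),\qquad j=1,\dots,m,$$

*converge jointly in law to independent vectors with density proportional to $e^{-q}$.*

At a nondegenerate smooth peak, $\alpha=2$ and $q(x)=x'Ax/2$, where $A=-\nabla^2f(\theta)/f_0$. The limit is then $N(0,A^{-1})$. In general,

$$\beta_n\sim k\quad\text{if }k/\log n\to0,\qquad \beta_n\sim(2k\Lambda_n)^{1/2}\quad\text{if }k/\log n\to\infty.$$

We use three known facts.

(A) For every Borel set $S$ and $p\ge1$,
$$E\sup_B|\nu(B\cap S)|^p\le C\,E\,N(S)^{p/2},$$
where the supremum is over all balls and $C$ depends only on $p,d$. This is Theorem 2.14.1 of [13], applied to a Vapnik–Chervonenkis class. With $\mu=nF(S)$, the right side is at most $C\mu^{1/2}$ for $p=1$, and at most $C(\mu^{p/2}+\mu)$ for even $p$.

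(B) The part of the sample lying in $S$ is within total variation distance $F(S)$ of a Poisson process on $S$ with intensity $nf$. This follows from the corresponding bound for the binomial distribution [3].

(C) Let $Z\ge0$ be a function of independent points. Suppose that deleting any one point lowers $Z$ by an amount in $[0,1]$, and that these amounts add up to at most $Z$. If $EZ\le\lambda<k$, then $P[Z\ge k]\le e^{-I(\lambda)}$. This is the inequality of Boucheron, Lugosi and Massart [4].

Let $\Pi$ be a Poisson process on $\mathbb R^d$ with constant intensity $\lambda/\omega$. For $L\ge1$ define

$$\Psi_L(\lambda)=P[\,\Pi(B(x,1))\ge k\text{ for some eligible }x\in[0,L]^d\,].$$

In the case of $\theta_n^*$ the eligible points are those of $\Pi$. In both cases the event is preserved when points are added. Let $\pi_j$ be the probability that a Poisson variable with mean $\lambda$ is at least $j$.

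LEMMA. *For $0<\lambda<k$ we have $\Psi_L(\lambda)\ge c\pi_k$, with $c$ depending only on $d$. For fixed $L$, as $k\to\infty$ and $I(\lambda)\to\infty$ in any manner,*

$$-\log\Psi_L(\lambda)\sim I(\lambda),\qquad \frac{d\log\Psi_L(\lambda)}{d\log\lambda}\sim k-\lambda. \tag{2.3}$$

PROOF. Write $I=I(\lambda)$ and $b=k-\lambda$. Elementary bounds on the logarithm give

$$b^2/(2k)\le I\le b^2/\lambda. \tag{2.4}$$

Let $W$ count the points $x$ of $\Pi$ in $[0,1]^d$ for which $\Pi(B(x,1))\ge k$. By the Mecke formula, $EW=(\lambda/\omega)\pi_{k-1}$. A Poisson variable with mean $\lambda$, conditioned to be at least $k-1$, has mean at most $k-1+\lambda$. The same formula therefore gives
$$EW^2\le E[W\,\Pi([0,1]^d)]\le Ck\,EW.$$
Hence $\Psi_L\ge(EW)^2/EW^2\ge c(\lambda/k)\pi_{k-1}\ge c\pi_k$.

By Stirling's formula, the Poisson probability of the value $k$ is at least $ck^{-1/2}e^{-I}$. If $\lambda\le k/2$, then $I\ge ck$. If $\lambda>k/2$ and $I\ge2$, then $b\ge k^{1/2}$ by (2.4), and each value $k+j$ with $0\le j\le k/b$ has at least $e^{-4}$ times the probability of the value $k$. In either case $\pi_k\ge cI^{-1/2}e^{-I}$. Thus $-\log\Psi_L\le(1+o(1))I$.

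For the opposite bound, put $Z=\max_{x\in[0,L]^d}\Pi(B(x,1))$. This depends only on the points in $Q=[-1,L+1]^d$. Replace $\Pi$ temporarily by independent uniform points in a large cube, at the same intensity. Then $Z$ satisfies the conditions of (C), since only the points of a maximizing ball can lower it. By (A), and because $Z$ is at most the number of points in $Q$,
$$EZ\le\lambda':=\lambda+C\min(\lambda,\lambda^{1/2}).$$
In our limit $\lambda'<k$, by (2.4). Letting the large cube expand and using (B), we get $\Psi_L\le e^{-I(\lambda')}$. Convexity of $I$ gives
$$I(\lambda')\ge I-Cb\min(1,\lambda^{-1/2}).$$
The last term is $o(I)$, as three cases show:

- If $\lambda>k/2$, it is $O(I^{1/2})$.
- If $k^{1/2}\le\lambda\le k/2$, it is $O(k^{3/4})$, while $I\ge ck$.
- If $\lambda<k^{1/2}$, it is $O(k)$, while $I\ge ck\log k$.

This proves the first relation in (2.3).

Now put $V=(L+2)^d/\omega$, and let $\mathcal A$ be the event defining $\Psi_L$. Changing the intensity gives
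$$\Psi_L(\lambda e^u)=e^{-V\lambda(e^u-1)}E_\lambda[1_{\mathcal A}\,e^{u\Pi(Q)}].$$
Consequently
$$G(u)=\log\Psi_L(\lambda e^u)+V\lambda(e^u-1-u)$$
is smooth and convex, and $G'(0)$ is the derivative in (2.3).

Fix $0<\eta<1/2$ and take $u=\pm\eta I/b$. With $z=\log(k/\lambda)$ we have $I/b\le z$. Comparing power series,
$$0\le\lambda(e^u-1-u)\le\eta^2\lambda(e^z-1-z)\le\eta^2\lambda(ze^z-e^z+1)=\eta^2I.$$
Also $I(\lambda e^u)=I-bu+\lambda(e^u-1-u)$, which lies between $I/2$ and $2I$. The first relation in (2.3) therefore applies at $\lambda e^u$ as well as at $\lambda$, and gives
$$G(u)-G(0)=bu+O(\eta^2I)+o(I).$$
By convexity, $G'(0)$ lies between the two difference quotients. Hence $G'(0)/b=1+O(\eta)+o(1)$, and $\eta$ is arbitrary. ∎

PROOF OF THEOREM 1. Write $\beta=\beta_n$ and $\Lambda=\Lambda_n$. From (2.4),

$$\beta/k^{1/2}\to\infty,\qquad \beta\le(2k\Lambda)^{1/2}. \tag{2.5}$$

Choose integers $L=L_n\to\infty$ so slowly that $L=o(\beta)$, that $\log L=o(\Lambda)$, and that (2.3) holds uniformly on $\{\lambda:I(\lambda)\ge\Lambda/4\}$.

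We first locate the relevant radius. With $r=\{\lambda/(n\omega f_0)\}^{1/d}$, consider the equation

$$\Psi_L(\lambda)=\{(L+5)\,r\,\beta^{1/\alpha}\}^d \tag{2.6}$$

for $\lambda$. Minus the logarithm of its right side is
$$\Lambda+\log(k/\lambda)-(d/\alpha)\log(\beta/k^{1/2})-d\log(L+5)+\log(\omega f_0).$$
Since $0\le\log(k/\lambda)\le1+I(\lambda)/k$, this is $(1+o(1))\Lambda$ uniformly for $\Lambda/2\le I(\lambda)\le2\Lambda$. By (2.3) and continuity, (2.6) has a solution with $I(\lambda)\sim\Lambda$.

Fix this $\lambda$ and the corresponding $r$, and write $\psi=\Psi_L(\lambda)$. Then $\psi\to0$ and $r\to0$. Also $k-\lambda\sim\beta$, because $b\mapsto I(k-b)$ is convex and vanishes at zero. Integrating the second relation in (2.3), and using $k/\beta^2\to0$, we obtain

$$\Psi_L(\lambda e^{u/\beta})\sim e^u\psi\quad\text{uniformly for bounded }u, \tag{2.7}$$

$$\Psi_L(\lambda e^{u/\beta})\le e^{u/2}\psi\quad\text{for all }u\le0\text{ and large }n. \tag{2.8}$$

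The cube $[0,L]^d$ contains $cL^d$ unit cubes at mutual distances greater than 2, and the corresponding events are independent. At the arguments appearing in (2.7), where $\Psi_L\to0$, it follows that

$$\Psi_1\le CL^{-d}\Psi_L,\qquad |\Psi_{L'}-\Psi_L|\le CL^{d-1}\Psi_1=o(\Psi_L)\quad\text{if }|L'-L|\le1. \tag{2.9}$$

Define the *level* of $x$ to be $Y(x)=d\beta\log\{r_k(x)/r\}$. Fix a real $y$ and put $r^+=re^{y/(d\beta)}$. Call an eligible point *low* if $Y(x)\le y$, that is, if $N(B(x,r^+))\ge k$.

We show next that, for fixed $\epsilon>0$, there is with probability tending to one no low point outside $B(0,\epsilon)$. The ball of such a point contains an observation $X_i$. Take an $(r^+/k)$-net of $B(0,r^+)$ with at most $Ck^d$ elements. For some element $z$, the ball $B(X_i+z,(1+1/k)r^+)$ contains $k-1$ other observations and misses $B(0,\epsilon/2)$.

By (2.1), the probability content of this ball is at most $\lambda''/n$, where $\lambda''=(1-\gamma)\lambda$ and $\gamma\in(0,1)$ depends only on $\epsilon$ and $f$. The exponential bound for the binomial distribution shows that the probability in question is at most
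$$Cnk^d(k/\lambda'')e^{-I(\lambda'')}.$$
Now $I(\lambda'')\ge I(\lambda)+k\gamma^2/2$. By Stirling's formula, the Lemma and (2.6),
$$e^{-I(\lambda)}\le Ck^{1/2}\psi\le Ck^{1/2}L^d\beta^{d/\alpha}\lambda/n.$$
Since $L\le\beta\le k$, our bound is at most a fixed power of $k$ times $Ce^{-k\gamma^2/2}$. It tends to zero.

Take $\epsilon$ so small that $f(x)\le f_0\exp(-c|x|^\alpha)$ on $B(0,2\epsilon)$. By (B), at the cost of an error $F(B(0,2\epsilon))$, we may regard the sample in that ball as Poisson.

Partition space into cubic *tiles* of side $(L+5)r$, and consider those meeting $B(0,\epsilon)$. Give each a concentric *core* of side $Lr$. Let $t_j$ be $\beta^{1/\alpha}$ times the center of the $j$th tile. By (2.6), the $t_j$ belong to a lattice whose cells have volume $\psi\to0$. Fix a large $K$. Three kinds of configuration can be neglected.

(i) *A low point in a tile with $|t_j|>K$.* Within distance $2r$ of such a tile, $f\le f_0\exp(-c|t_j|^\alpha/\beta)$. The tile is covered by $2^d$ cubes of side $Lr^+$. By monotonicity and (2.8), it contains a low point with probability at most $C\psi\exp\{(y-c|t_j|^\alpha)/2\}$. The limit superior of the sum over these tiles tends to zero as $K\to\infty$.

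(ii) *A low point outside the core of a tile with $|t_j|\le K$.* The part outside the core is covered by $CL^{d-1}$ cubes of side $r^+$. By (2.7) and (2.9), the probability is at most $C\psi/L$ for each tile. There are $O(1/\psi)$ such tiles.

(iii) *Two low points at distance at least $5r/2$ in the same core, with $|t_j|\le K$.* Divide the core into $CL^d$ cells of diameter at most $r/10$. The two points lie in cells more than $2r^+$ apart, for which the events of containing a low point are independent. The probability is thus at most $CL^{2d}\Psi_1(\lambda e^{y/\beta})^2\le C\psi^2$ for each tile. The sum tends to zero.

Let $Y_j$ be the least level of an eligible point in the $j$th core, or $\infty$ if there is none. The variables $\min(Y_j,y)$ are independent, because the cores are at least $5r$ apart. By (2.2), uniformly within distance $2r$ of the tiles with $|t_j|\le K$,
$$f=f_0\exp\{-(q(t_j)+o(1))/\beta\}.$$
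Enclose the sample between homogeneous Poisson processes with the corresponding least and greatest intensities. For fixed $u\le y$, take $re^{u/(d\beta)}$ as the unit of length. The side of the core becomes $Le^{-u/(d\beta)}=L+o(1)$. Then (2.7) and (2.9) give

$$P[Y_j\le u]\sim\psi\,e^{u-q(t_j)},\qquad\text{uniformly for }|t_j|\le K. \tag{2.10}$$

It follows that the points $(t_j,Y_j)$ in $\{|t|\le K\}\times(-\infty,y]$ converge in law to a Poisson process with intensity
$$e^{-q(t)}\,dt\;e^u\,du.$$

Let $n\to\infty$, and then $K\to\infty$, $y\to\infty$ and $\epsilon\to0$. We see that $Y(\theta_{n1})$ is bounded in probability. Hence $R/r\to1$, and $5r/2<3R<5r$ with probability tending to one. Outside the neglected configurations, choosing a low point excludes all other low points of its own core and none in any other core. So $\theta_{n1},\dots,\theta_{nm}$ lie, in order, in the $m$ cores with the smallest $Y_j$.

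The limiting intensity is a product measure. The $t$-coordinates of the $m$ lowest points of the limiting process are therefore independent, with density proportional to $e^{-q}$. Since the rescaled tiles shrink to points, the theorem follows. ∎

COROLLARY 1. *Assume the hypotheses of Theorem 1, and fix $m>d$.*

(a) *Suppose $q$ is a quadratic form. Let $\bar\theta$ and $S$ be the mean and the sample covariance matrix, with divisor $m-1$, of $\theta_{n1},\dots,\theta_{nm}$. Then*
$$\frac{m(m-d)}{(m-1)d}\,(\bar\theta-\theta)'S^{-1}(\bar\theta-\theta)$$
*converges in law to the $F$ distribution with $d$ and $m-d$ degrees of freedom.*

(b) *If $q$ is even, the convex hull of $\theta_{n1},\dots,\theta_{nm}$ contains $\theta$ with limiting probability*
$$1-2^{1-m}\sum_{j=0}^{d-1}\binom{m-1}{j}.$$

PROOF. Both statements are unaffected by rescaling about $\theta$. Part (a) follows from Theorem 1 and the distribution of Hotelling's statistic. Part (b) follows from Theorem 1 and Wendel's formula [15], which gives the displayed probability for $m$ independent vectors having an even density. ∎

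Convex hulls of estimates computed from separate subsamples are used as confidence regions in [8]. Here the replicates all come from one sample, and the construction does not involve $\alpha$. If $\Lambda_n\to\infty$ slowly, the diameter of these regions is within an arbitrarily slowly growing factor of $n^{-1/(2\alpha+d)}$. This is the minimax rate for peaks of order $\alpha$ (see [12]).

**3. The result for large $k$.** From now on, suppose that $f$ is twice continuously differentiable near $\theta$ and that $A=-\nabla^2f(\theta)/f_0$ is positive definite. Put

$$h=\Bigl(\frac{k}{n\omega f_0}\Bigr)^{1/d},\qquad s=(kh)^{-1/3},\qquad \delta_n=s/h,\qquad \rho_n=nf_0s^d.$$

Under (1.1), Theorem 1 applies exactly when $\delta_n\to\infty$. Note also that $\rho_n\asymp(n^4/k^{d+1})^{1/3}$.

Let $\bar f(x,r)$ be the mean of $f$ over $B(x,r)$. This function is twice continuously differentiable near $(\theta,0)$, where its Hessian in $x$ tends to $-f_0A$. Together with (2.1), this shows that for large $n$ there is a unique smallest ball $B(c_n,a_n)$ of probability $k/n$, and that
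$$a_n\sim h,\qquad \nabla_x\bar f(c_n,a_n)=0,\qquad c_n-\theta=o(h).$$
If $f$ has three continuous derivatives near $\theta$, Taylor expansion of the middle equation gives

$$c_n-\theta=h^2\Bigl\{\frac{A^{-1}\nabla\Delta f(\theta)}{2(d+2)f_0}+o(1)\Bigr\}. \tag{3.1}$$

For $\delta\ge0$, let $W_\delta$ be the continuous centered Gaussian field with $W_\delta(0)=0$ and $E\{W_\delta(t)-W_\delta(u)\}^2=v_\delta(t-u)$, where

$$v_\delta(t)=\frac{\operatorname{vol}\{B(\delta t,1)\,\triangle\,B(0,1)\}}{\delta\omega_d}\quad(\delta>0),\qquad v_0(t)=\frac{2\omega_{d-1}}{\omega_d}|t|.$$

Here $\omega_0=1$. The field $W_0$ is a multiple of Lévy's Brownian motion. For $\delta>0$, $W_\delta$ is a stationary field minus its value at the origin.

Let $\Xi_\rho$ be an independent Poisson process of intensity $\rho$, with $\Xi_\infty=\mathbb R^d$. Let $T_{\delta,\rho}$ maximize $W_\delta(t)-t'At/2$ over $\Xi_\rho$. The maximum is attained, since $v_\delta(t)\le C|t|$ implies that $W_\delta$ grows at most linearly. It is attained at only one point by Lemma 2.6 of [7]. That lemma asserts uniqueness for a continuous Gaussian process on a $\sigma$-compact metric space whose increments have nonzero variance.

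THEOREM 2. *Assume the smoothness just stated, together with (1.1) and (2.1), and suppose that $\delta_n\to\delta<\infty$.*

(a) *$(\hat\theta_n-c_n)/s$ converges in law to $T_{\delta,\infty}$.*

(b) *If $\rho_n\to\rho\in(0,\infty]$, then $(\theta_n^*-c_n)/s$ converges in law to $T_{\delta,\rho}$.*

(c) *If $\rho_n\to0$, then with probability tending to one $\theta_n^*$ is the observation minimizing $(X_i-c_n)'A(X_i-c_n)$. Moreover $(nf_0)^{1/d}(\theta_n^*-c_n)$ converges in law to the point of $\Xi_1$ minimizing $t'At$.*

PROOF. Put $\sigma=s$ in cases (a) and (b), and $\sigma=(nf_0)^{-1/d}$ in case (c). For large $n$,

$$s\le\sigma\le Ch,\qquad k\sigma^2\to\infty,\qquad (k\sigma/h)^{1/2}=k\sigma^2(s/\sigma)^{3/2},\qquad hk^{-1/2}=o(\sigma). \tag{3.2}$$

The eligible point $x_0$ nearest to $c_n$ satisfies $|x_0-c_n|=O_P(\sigma)$.

Almost surely no sphere contains $d+2$ observations. An open ball of radius $R$ about an eligible point contains at most $k-1$ observations. Therefore

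$$k\le N(B(\theta_{n1},R)),\qquad N(B(x,R))\le k+d\quad\text{for all eligible }x. \tag{3.3}$$

We begin with two bounds on $\nu$. Take $p=2d+4$, divide space into cubes of side $h$, and apply (A) to the $2h$-neighborhood of each. The corresponding values of $\mu$ are at most $Ck$, and their sum is at most $Cn$. Thus
$$E\sup_{x,\ r\le2h}|\nu(B(x,r))|^p\le Cnk^{p/2-1}.$$
Since $\delta_n$ is bounded, $n/k\le Ck^{d/4}$, so the supremum is $o_P(k)$. With (2.1) this shows that $R/h\to1$ and $\theta_{n1}\to0$ in probability.

For $r\le2h$ put
$$D(x,r)=\nu(B(x,r))-\nu(B(c_n,a_n)).$$
We claim that for $u>0$

$$E\sup\{|D(x,r)|:\ |x-c_n|\le u,\ |r-a_n|\le u,\ r\le 2h\}\le C(ku/h)^{1/2}. \tag{3.4}$$

If $u\le h$, the symmetric differences involved lie in a shell with $\mu\le Cku/h$, and we use (A) with exponent 1. If $u>h$, we sum $p$th moments over $C(u/h)^d$ cubes and use $p\ge2d$. This proves (3.4).

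Apply (3.4) at $u=2^j\sigma$, multiply by $2^{-j}$, and sum over $j\ge0$. By (3.2), there are variables $M_n=O_P(1)$ such that for all $x$ and all $r\le2h$

$$|D(x,r)|\le M_nk\sigma\{\sigma+|x-c_n|+|r-a_n|\}. \tag{3.5}$$

The means are handled by Taylor expansion. Since $\nabla_x\bar f(c_n,r)=O(|r-a_n|)$, we have, as $z\to0$ and $r/h\to1$,

$$nF(B(c_n+z,r))-nF(B(c_n,r))=k\{-\tfrac12z'Az+o(|z|^2)+O(|z|\,|r-a_n|)\}, \tag{3.6}$$

$$nF(B(c_n,r))-k=(d+o(1))\,k\,(r-a_n)/h. \tag{3.7}$$

Put $U=|\theta_{n1}-c_n|$ and $V=|R-a_n|$. By (3.3), $N(B(\theta_{n1},R))$ differs from $k$ by at most $d$. Using (3.5)–(3.7) and $\nu(B(c_n,a_n))=O_P(k^{1/2})$, we find
$$V/h=O_P\{U^2+UV+k^{-1/2}+\sigma(\sigma+U+V)\}.$$
Since $U\to0$ in probability, (3.2) gives $V=o_P(U+\sigma)$.

Next compare $\theta_{n1}$ with $x_0$ in (3.3). By (3.5) and (3.6), with probability tending to one,
$$cU^2\le O_P(\sigma)(\sigma+U+V)+CUV.$$
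Hence

$$U=O_P(\sigma),\qquad V=o_P(\sigma). \tag{3.8}$$

Consider now
$$Z_n(t,w)=D(c_n+\sigma t,\,a_n+\sigma w)/(k\sigma^2),$$
for $t$ in a compact set and $w$ in a small fixed interval about zero. By (A) and (3.2), the $p$th moment of the oscillation of $Z_n$ on a cell of diameter $\eta$ is at most $C\eta^{p/2}+o(1)$. There are $O(\eta^{-d-1})$ cells, and $p/2=d+2$. So $Z_n$ is asymptotically equicontinuous.

The process $Z_n(t,0)$ is a sum of independent centered terms of size $O(1/(k\sigma^2))=o(1)$. Moreover
$$\operatorname{Var}\{Z_n(t,0)-Z_n(t',0)\}=(s/\sigma)^3v_{\sigma/h}(t-t')+o(1).$$
By Lindeberg's theorem, $Z_n(\cdot,0)$ converges in law, uniformly on compact sets, to $W_\delta$ in cases (a) and (b) and to zero in case (c).

Equicontinuity, (3.6) and (3.8) now show that
$$H_n(t)=\frac{N(B(c_n+\sigma t,R))-N(B(c_n,R))}{k\sigma^2}=Z_n(t,0)-\tfrac12t'At+o_P(1),$$
uniformly on compact sets.

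Let $\Gamma_n$ be the set of $t$ for which $c_n+\sigma t$ is eligible. In case (a) it is $\mathbb R^d$. In case (b) with $\rho=\infty$, it meets any given open ball with probability tending to one.

In the remaining cases $\sigma/h\to0$, and $\Gamma_n$ converges to $\Xi_\rho$ in case (b) and to $\Xi_1$ in case (c). For $|t|\le K$, the set $\Gamma_n$ is determined by the observations in $B(c_n,K\sigma)$, while $Z_n(t,0)$ is determined by those in a disjoint shell. The union of these two sets has probability tending to zero. By (B), the two limits are independent.

Finally, $T_n=(\theta_{n1}-c_n)/\sigma$ is tight by (3.8). By (3.3) it maximizes $H_n$ over $\Gamma_n$ to within $d/(k\sigma^2)\to0$. In any joint subsequential limit of $(H_n,\Gamma_n,T_n)$, the third component therefore maximizes the first over the second. Uniqueness of that maximizer gives the three limit laws. In case (c) the limiting maximizer is an isolated point of $\Xi_1$, which gives the remaining assertion. ∎

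**4. The critical dimension.** The two theorems cover all sequences (1.1), after passage to subsequences. They therefore give lower bounds as well as rates.

COROLLARY 2. *Assume (1.1) and (2.1). Suppose that $f$ has three continuous derivatives near $\theta$, that $A$ is positive definite, and that $\nabla\Delta f(\theta)\ne0$.*

(a) *If $k\asymp n^{7/(d+7)}$, then*
$$\hat\theta_n-\theta=O_P(n^{-2/(d+7)}),\qquad \theta_n^*-\theta=O_P\bigl(\max\{n^{-2/(d+7)},n^{-1/d}\}\bigr).$$
*For no sequence satisfying (1.1) can either $O_P$ be replaced by $o_P$.*

(b) *The relation $P[f(\theta_n^*)=\max_if(X_i)]\to1$ holds if and only if*
$$n^{4/(d+1)}\ll k\ll n^{1/2}.$$
*Such sequences exist if and only if $d\ge8$.*

PROOF. We may pass to subsequences along which $\delta_n$ and $\rho_n$ have limits in $[0,\infty]$.

Suppose first that $\delta_n\to\infty$. By Theorem 1 the error has exact order $\beta_n^{-1/2}$. By (2.5),
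$$\beta_n^2\le2k\Lambda_n=2n^{4/(d+4)}\Lambda_ne^{-4\Lambda_n/(d+4)}=o(n^{4/(d+4)}).$$
The error is thus of larger order than $n^{-1/(d+4)}$, and so of larger order than both rates in (a).

Otherwise Theorem 2 gives
$$\theta_{n1}-\theta=(c_n-\theta)+\sigma T_n,$$
where $|c_n-\theta|\asymp h^2$ by (3.1). Here $\sigma=s$ for $\hat\theta_n$, and $\sigma\asymp\max(s,n^{-1/d})$ for $\theta_n^*$. The upper bounds in (a) follow.

The limit of $T_n$ is never constant. A Poisson process almost surely misses any given point. The law of $T_{\delta,\infty}$ is symmetric, and it is not concentrated at zero because $P[W_\delta(t)>t'At/2]>0$ for $t\ne0$.

Consequently an error $o_P(e_n)$ forces first $\sigma=o(e_n)$ and then $h^2=o(e_n)$. But $s^3h^{d+1}\asymp1/n$, so $\max(s,h^2)\ge cn^{-2/(d+7)}$. This proves (a).

For (b), note that with probability tending to one the observation maximizing $f$ is unique and is the one minimizing $(X_i-\theta)'A(X_i-\theta)$. Its distance from $\theta$ is $O_P(n^{-1/d})$. The stated range of $k$ is equivalent to
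$$\rho_n\to0,\qquad c_n-\theta=o(n^{-1/d}).$$
Sufficiency therefore follows from Theorem 2(c).

Conversely, suppose that the probability in (b) tends to one. Then $\theta_n^*-\theta=O_P(n^{-1/d})$. The preceding arguments show that $\delta_n$, $\rho_n$ and $(c_n-\theta)/\sigma$ are bounded. Let the last of these converge to $z$ along a subsequence. In the joint limit found in the proof of Theorem 2, the observation of highest density corresponds to the Poisson point minimizing $(t+z)'A(t+z)$.

If $\rho>0$, then, given the Poisson process, any other of its points has positive probability of a larger value of $W_0(t)-t'At/2$. If $\rho=0$ and $z\ne0$, then with positive probability there are Poisson points very near both $0$ and $-z$, and the two minimizers differ. Each possibility contradicts our supposition. Hence $\rho_n\to0$ and $c_n-\theta=o(n^{-1/d})$.

Finally, $4/(d+1)<1/2$ exactly when $d\ge8$. ∎
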